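# The bit complexity of distributed multi-task learning with matrix sparsity regularization and few samples

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many bits are needed to solve the $\ell_{2,1}$-regularized multi-task problem, with an optional ridge term, when each of $K$ tasks is stored on its own machine. With $d$ features and $n$ samples in total, one round of a standard distributed solver moves about $Kd$ numbers, and centralizing the data moves $nd$. We give a randomized screening method that uses $\widetilde O(Kd+n^3)$ bits in expectation and always returns a certified solution. It applies to finite-precision data and nonnegative convex losses of at most quadratic growth, and its cost is polylogarithmic in the accuracy and the conditioning. We then prove that, for $n=O(\sqrt d)$ and equally sized tasks with at least two samples each, every deterministic protocol needs $\Omega(nd)$ bits. This worst-case bound holds for the squared loss, features in $\{0,\pm1\}$, accuracy $n^{-O(1)}$, and a ridge weight that is zero or polynomially small. For $d\ge n^3$, the worst-case complexity at inverse polynomial accuracy is $\widetilde\Theta(nd)$ without randomization and $\widetilde\Theta(Kd)$ with it.

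**Keywords** Distributed learning · Multi-task learning · Feature screening · Communication complexity

## 1 Introduction

In multi-task learning (MTL) with matrix sparsity, several predictors are trained together so that they select the same features (Obozinski et al. 2010). When the tasks belong to different owners, every transmitted bit has a price. There are two natural benchmarks. Sending all the data to one machine costs $nd$ numbers. Exchanging one model vector with each worker costs about $Kd$ numbers. A distributed method saves communication only if its total cost is below the first benchmark, and the second is the ideal.

Zhou et al. (2020) approach this goal from two sides. They accelerate COCOA+ (Ma et al. 2015; Smith et al. 2017) to reduce the number of rounds. They also shorten the rounds by safe screening (Wang and Ye 2015; Ndiaye et al. 2017), which discards features that are provably inactive. However, their number of rounds grows with the condition number, the savings from screening are shown only experimentally, and regularizers that are not strongly convex are left open. It remains unclear how much communication screening can save, and whether the total can always be kept below the cost of centralization.

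We answer both questions when the number of features is large compared with the number of samples. There are two contributions.

1. We give a randomized method whose total expected cost is $\widetilde O(Kd+n^3)$ bits, for finite-precision data and nonnegative convex losses of at most quadratic growth (Theorem 1). For $d\ge n^3$ this is the price of a single round, up to logarithmic factors. The method needs neither strong convexity nor a bound on the number of active features. It skips every feature whose state has *not changed*, whether that feature is active or not.

2. We prove that deterministic protocols need $\Omega(nd)$ bits in the worst case when $n=O(\sqrt d)$, the accuracy is inverse polynomial and the ridge weight is small (Theorem 2). The hard data sets occupy only $O(nd)$ bits. In this regime, no deterministic combination of acceleration, compression and screening beats centralization by more than a constant factor.

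Theorem 2 covers every deterministic finite-precision implementation of the method of Zhou et al. (2020). It does not cover randomized local solvers, such as the one in their experiments.

Several lines of work are related. Wang et al. (2016) use one round, under statistical assumptions on the data. Arjevani and Shamir (2015) bound the rounds of structured algorithms, whereas we count bits for arbitrary protocols, following Tsitsiklis and Luo (1987). Vempala et al. (2020) and Ghadiri et al. (2024) give bit-efficient protocols for linear programs in which each constraint is stored on one machine. In our dual problem, each of the $d$ terms is split among all the workers. Chu and Schnitger (1991) and Wang (2026) study exact singularity of integer matrices, while our lower bound needs approximate kernel vectors of tall matrices.

Our proofs borrow several ideas. Detecting large slack changes with a sketch comes from interior point methods (van den Brand et al. 2020), as does the use of dyadic time windows (Dong et al. 2021). We choose query points by a regularized form of the inscribed ellipsoid method (Tarasov et al. 1988; Khachiyan 1990), and we combine cuts in the manner of Nemirovski et al. (2010). Our adversary releases equal input blocks one at a time, as in Loff and Mukhopadhyay (2019). The new ingredients are a sampled regularizer that bounds the total movement of active and inactive features, and a determinant argument that keeps the adversary's instance polynomially conditioned.

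## 2 Notation and preliminaries

- $[m]=\{1,\dots,m\}$, $[x]_+=\max(x,0)$, and $\|\cdot\|$ is the Euclidean norm.
- For $W\in\mathbb R^{d\times K}$, $W_j$ is row $j$, $w^k$ is column $k$, and $\|W\|_{2,1}=\sum_j\|W_j\|$.
- $\widetilde O(\cdot)$ hides powers of $\log U$, where $U$ is the size parameter of Assumption 1.

We use two known results. The first is a form of CountSketch, whose short proof is recalled in Appendix A.

**Lemma 1** (Charikar et al. 2002) *Let $S,L\ge1$ and $0<\zeta\le1$. There is a random matrix with entries in $\{0,\pm1\}$ and $O(LS/\zeta^2)$ rows, described by $O(L\log(2dS/\zeta))$ bits, with the following property. If $z\in\mathbb R^d$ satisfies $\sum_j\min(1,z_j^2)\le S$, then with probability at least $1-de^{-L}$ the image of $z$ yields an estimate $\hat z$ with $\|\hat z-z\|_\infty\le\zeta$.*

**Lemma 2** (Kalyanasundaram and Schnitger 1992; Braverman et al. 2013) *Suppose $K\ge2$ players hold subsets of $[d]$ and communicate through a coordinator. Deciding with bounded error whether the subsets have a common element takes $\Omega(d)$ bits. If $K=\Omega(\log d)$, it takes $\Omega(Kd)$ bits.*

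## 3 Problem setup

Sample $i\in[n]$ has feature vector $x_i\in\mathbb R^d$ and loss $f_i$. It belongs to task $k(i)$ and is stored on worker $k(i)$. Every task has at least one sample, so $K\le n$. The objective is

$$P(W)=\sum_{i=1}^n f_i\big(\langle x_i,w^{k(i)}\rangle\big)+\sum_{j=1}^d\omega(W_j),\qquad \omega(w)=\lambda_1\|w\|+\frac{\lambda_2}{2}\|w\|^2, \tag{1}$$

where $\lambda_1>0$ and $\lambda_2\ge0$ are public. This is $n$ times the objective of Zhou et al. (2020), with $\lambda_1=n\lambda\rho$ and $\lambda_2=n\lambda(1-\rho)$. We also allow $\lambda_2=0$. We call $W$ an *$\epsilon$-solution* if $P(W)\le\min P+\epsilon$, where $0<\epsilon\le1$.

**Assumption 1** For a known $U\ge2$:

- $n,d,\lambda_1,1/\lambda_1,\lambda_2$ and $1/\epsilon$ are at most $U$;
- the features are integers of magnitude at most $U$;
- each $f_i$ is convex, satisfies $0\le f_i(z)\le U(1+z^2)$, and is specified by a label of $O(\log U)$ bits.

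This includes the squared, logistic, hinge and smoothed hinge losses. Fixed-point features become integers after rescaling.

### 3.1 Dual problem

For $\alpha\in\mathbb R^n$, define $u_j(\alpha)\in\mathbb R^K$ by $u_{jk}(\alpha)=\sum_{i:k(i)=k}x_{ij}\alpha_i$. Worker $k$ can compute the $k$th entry. The Fenchel dual minimizes $D=\phi+H$, where

$$\phi(\alpha)=\sum_i f_i^*(-\alpha_i),\qquad H(\alpha)=\sum_j\omega^*(u_j(\alpha)),\qquad \omega^*(u)=\frac{[\|u\|-\lambda_1]_+^2}{2\lambda_2}.$$

For $\lambda_2=0$, the function $\omega^*$ is the constraint $\|u\|\le\lambda_1$. Minimizers $W_\star$ and $\alpha_\star$ exist, and $D(\alpha_\star)=-P(W_\star)$. Put

$$G_j(W,\alpha)=\omega(W_j)+\omega^*(u_j(\alpha))-\langle W_j,u_j(\alpha)\rangle\ge0,\qquad G=\sum_jG_j .$$

With $z_i=\langle x_i,w^{k(i)}\rangle$, the duality gap is a sum of nonnegative terms:

$$P(W)+D(\alpha)=\sum_i\big[f_i(z_i)+f_i^*(-\alpha_i)+\alpha_iz_i\big]+G(W,\alpha). \tag{2}$$

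Under Assumption 1 we have $P(0)\le U^2$, so $\|W_\star\|_{2,1}\le U^3$ and the optimal predictions are at most $U^4$ in magnitude. By (2), $-\alpha_{\star,i}$ is a subgradient of $f_i$ at such a prediction. Also $\phi(\alpha_\star)\le D(\alpha_\star)\le0$. Hence $\alpha_\star$ lies in the compact convex set

$$\mathcal D=\{\alpha:\|\alpha\|_\infty\le U^{11},\ \phi(\alpha)\le0\}.$$

Moreover $\phi\ge-P(0)\ge-U^2$ everywhere.

### 3.2 Communication model

A master holds no data. In each round it sends a self-delimiting binary message to every worker, and every worker replies. The cost is the total number of bits in both directions. At the end, worker $k$ must hold $w^k$. Local computation is not charged.

## 4 Stabilized distributed optimization

Assumption 1 is in force in Sects. 4–6. We may assume $\lambda_2\ge U^{-7}$. Indeed, increasing $\lambda_2$ by $\epsilon U^{-6}$ increases $P$ pointwise and raises its minimum by at most $\epsilon/2$. We then halve $\epsilon$ and double $U$.

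The method runs in phases with parameters $\Delta=U^2,U^2/2,\dots$, ending with the first $\Delta\le U^{-C_1}$. A phase receives an *anchor* $\overline W$ with $G(\overline W,\alpha_\star)\le\Delta$ and halves this bound. The first anchor is $0$, which is valid because $G(0,\alpha_\star)=H(\alpha_\star)\le U^2$.

Real numbers are rounded to a dyadic grid of mesh about $U^{-C_2}$, and we set $L=\lceil C_3\log U\rceil$. The absolute constants $C_1,C_2,C_3$ are chosen large, in that order. On the relevant domains, the functions we evaluate at rounded points have magnitudes and Lipschitz constants $U^{O(1)}$, with exponents depending only on $C_1$. Rounding errors can therefore be made smaller than any fixed power of $1/U$.

Fix a phase and put $\mu=\Delta/(100d)$ and $\delta=\sqrt{\lambda_2\mu}$. A feature with $\|u_j\|=r$ needs to be known only to within the *tolerance*

$$\tau(r)=\max(\delta,\ \lambda_1+2\delta-r).$$

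The tolerance is large for clearly inactive features and of order $\delta$ for active ones. Define

$$\operatorname{dist}(r,r')=\Big|\int_r^{r'}\frac{ds}{\tau(s)}\Big|,\qquad \beta(r)=\tau(r)\,(r+\tau(r)),$$

$$b(r)=\begin{cases}\frac12-\log(\tau(r)/\delta),&0\le r\le\lambda_1+\delta,\\ (r-\lambda_1)^2/(2\delta^2),&r\ge\lambda_1+\delta.\end{cases}$$

The function $b$ is increasing, $b''=1/\tau^2$, and $|b(\|u\|)-\omega^*(u)/\mu|\le L$.

**Lemma 3** *Let $r,r'\ge0$ and $\varrho=\operatorname{dist}(r,r')$.*

*(a) If $\varrho\le1$, then $e^{-2}\le\beta(r')/\beta(r)\le e^2$, $\ |r-r'|\le e\,\tau(r)\varrho$, and $|r^2-r'^2|\le e^2\beta(r)\varrho$.*

*(b) If $|r^2-r'^2|\le\theta^2\beta(r)$ with $0<\theta\le1/4$, then $\varrho\le4\theta$.*

*(c) $\frac12(b(r)+b(r'))-b\big(\frac{r+r'}2\big)\ge\min(1,\varrho^2)/72$.*

**Cuts from rough norms.** Let $a$ be a query point and $r_j=\|u_j(a)\|$. Suppose all parties share estimates $\hat r_j$. Put $\kappa_j=(\hat r_j-\lambda_1)/(\lambda_2\hat r_j)$ if $\hat r_j>\lambda_1$, and $\kappa_j=0$ otherwise. Define a primal matrix and an affine function by

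$$W_j=\kappa_ju_j(a),\qquad \ell(\alpha)=\sum_j\Big[\frac{\kappa_j}{2}\big(r_j^2-\lambda_1\hat r_j\big)+\langle W_j,u_j(\alpha)-u_j(a)\rangle\Big]. \tag{3}$$

This uses the familiar row reweighting of the $\ell_{2,1}$-norm (Argyriou et al. 2008). Each worker computes its own column of $W$. It sends its predictions under that column and the number $\sum_j\kappa_ju_{jk}(a)^2$. These $n+K$ numbers determine $\ell$.

**Lemma 4** *For every $\alpha$, $G(W,\alpha)\le H(\alpha)-\ell(\alpha)$. If $\operatorname{dist}(\hat r_j,r_j)\le1$ for all $j$, then $H(a)-\ell(a)\le18d\mu$.*

**Choice of queries.** The master downloads a random set $R$ of features and forms the convex function

$$\Psi(\alpha)=\sum_{j\in R}\Big[b(\|u_j(\alpha)\|)+\frac{\omega(\overline W_j)-\langle\overline W_j,u_j(\alpha)\rangle}{\mu}+L\Big].$$

Term $j$ lies between $G_j(\overline W,\alpha)/\mu$ and $G_j(\overline W,\alpha)/\mu+2L$. In particular, $\Psi\ge0$. Let

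$$Q_0=\{\alpha\in\mathcal D:\Psi(\alpha)\le n^2L^3\}.$$

An *ellipsoid* $(c,E)$ is a set $c+E\mathbb B$ in the affine hull of $Q_0$, where $\mathbb B$ is the open unit ball of that dimension and $E$ is positive definite. In dimension zero it is a point and $\det E=1$. Its *potential* is

$$\Phi(c,E)=-\log\det E+\frac{\Psi(c)}{nL^3}.$$

**Algorithm 1** One phase

1. Put each feature in $R$ independently with probability $n^2/d$. The workers send the labels, and the data and anchor rows of the features in $R$. If $Q_0$ is empty, the phase fails.
2. For $t=0,1,\dots$:
   - Choose an ellipsoid $(c_t,E_t)\subseteq Q_t$ of minimum potential $\Phi_t$. Leave the loop if there is none or if $\Phi_t>\Phi_0+nL$.
   - Round $c_t$ to a grid point $a_t$, and send each worker its coordinates.
   - Obtain estimates $\hat r_j(t)$ of $\|u_j(a_t)\|$ by Algorithm 2.
   - The workers form $W^{(t)}$ by (3). The master receives the rounded cut $\ell_t$ and lowers it by a bound on its rounding error over $\mathcal D$.
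   - Set $Q_{t+1}=\{\alpha\in Q_t:(\phi+\ell_t)(\alpha)<(\phi+\ell_t)(c_t)\}$.
3. The master sends a probability vector $\gamma$ that maximizes $\min_{Q_0}(\phi+\sum_t\gamma_t\ell_t)$. The workers round $\sum_t\gamma_tW^{(t)}$ to obtain the next anchor $W^+$.
4. Let $c^+$ be the center with the smallest value of $(\phi+\ell_t)(c_t)$.

We use this algorithm when $d>n^2$. Otherwise centralization already costs $\widetilde O(n^3)$ bits.

## 5 Convergence analysis

The proofs of the remaining statements, like those of Lemmas 3 and 4, are in the appendices. For $J\subseteq[d]$, define the *movement*

$$V_J(\alpha,\alpha')=\sum_{j\in J}\min\big(1,\ \operatorname{dist}(\|u_j(\alpha)\|,\|u_j(\alpha')\|)^2\big).$$

The potential controls both the number of queries and the movement of the sampled features.

**Lemma 5** *For queries $t<t'$ of one phase,*

$$\Phi_{t'}-\Phi_t\ge(t'-t)\log\tfrac98,\qquad V_R(c_t,c_{t'})\le36\,nL^3\,(\Phi_{t'}-\Phi_t).$$

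*In particular, a phase makes at most $10nL$ queries.*

**Lemma 6** *Suppose $\alpha_\star\in Q_0$ and $\operatorname{dist}(\hat r_j(t),\|u_j(a_t)\|)\le1$ for all $j,t$. Then*

$$G(W^+,\alpha_\star)\le\Delta/2\qquad\text{and}\qquad D(c^+)\le D(\alpha_\star)+\Delta/2 .$$

## 6 Reducing communication cost via randomized screening

Recomputing all the norms at every query would cost $\widetilde O(Knd)$ bits. We instead use a sketch to find the features that have moved. Write $q_j(t)=\|u_j(a_t)\|^2$. This is a sum of $K$ locally known dyadic rationals of $O(\log U)$ bits. For $t\ge1$, let $t^-$ be $t$ with its lowest nonzero binary digit cleared, and put

$$S_t=100L^3\,\frac dn\,(\Phi_t-\Phi_{t^-}),\qquad \zeta=\frac1{400L^2}.$$

To *refresh* feature $j$, the master collects the $K$ summands of $q_j(t)$ and broadcasts their sum. All parties then set $\hat r_j(t)=\sqrt{q_j(t)}$.

**Algorithm 2** Screening at query $t$

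1. If $t=0$, refresh every feature and return.
2. Let $\beta_j$ be the largest power of two not exceeding $\beta(\hat r_j(t^-))$. Define $z_j=(q_j(t)-q_j(t^-))/\beta_j$.
3. Draw a fresh sketch from Lemma 1 with $S=4e^8S_t$. Each worker sketches its summand of $z$. The master adds the sketches and obtains $\hat z$.
4. Refresh the features with $|\hat z_j|>2\zeta$. For all others, set $\hat r_j(t)=\hat r_j(t^-)$.

**Lemma 7** *Suppose $G(\overline W,\alpha_\star)\le\Delta$. With probability at least $1-5/L^2$, the hypotheses of Lemma 6 hold and the phase uses $\widetilde O(Kd+n^3)$ bits.*

A final exchange of all features checks the duality gap, so randomness never affects correctness.

**Theorem 1** *Under Assumption 1, there is a randomized protocol that always returns an $\epsilon$-solution of (1). In expectation it uses $\widetilde O(Kd+n^3)$ bits and $\widetilde O(n)$ rounds.*

## 7 Lower bounds

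Both bounds use the squared loss $f_i(z)=\frac12(z-y_i)^2$.

### 7.1 Deterministic protocols

The core of the bound is a two-party problem.

**Lemma 8** *There is a constant $C$ such that the following holds for $T\ge2$ and $m\ge CT^2$. Alice has $A\in\{0,1\}^{m\times T}$ and Bob has $B\in\{0,1\}^{m\times T}$, with the promise that $A-B$ has a zero column. Any deterministic protocol whose transcript determines a vector $v\ne0$ with*

$$\|(A-B)v\|_\infty\le\frac{\|v\|_\infty}{40T^3} \tag{4}$$

*uses more than $T\lfloor m/100\rfloor$ bits in the worst case.*

The difficulty is that $v$ need not reveal a zero column. It may be a dense combination of nonzero columns that nearly cancel, and the proof must exclude all such combinations.

**Theorem 2** *There is a constant $c>0$ with the following property. Let $K\ge2$, let each task have $n/K\ge2$ samples, and let $12\le n\le c\sqrt d$. Put $\epsilon=cn^{-24}$ and $\lambda_1=\sqrt K$, and let $0\le\lambda_2\le\epsilon/n$. There are fixed labels of $O(\log n)$ bits such that every deterministic protocol that finds an $\epsilon$-solution for all features in $\{0,\pm1\}$ uses at least $cnd$ bits on some input.*

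**Remark 1** The proof applies equally if only the master learns the solution. It therefore also limits screening on its own. For these parameters and a small enough constant $c'$, deterministically finding $c'd$ features that contain the support of a minimizer takes $\Omega(nd)$ bits. Otherwise the master could download those features and solve the problem too cheaply.

### 7.2 Randomized protocols

**Theorem 3** *Let $K\ge2$, let $d$ be sufficiently large, and put $\lambda_1=\sqrt{K-1}$, $\lambda_2=0$ and $\epsilon\le1/(50K^2)$. Any bounded-error protocol that finds an $\epsilon$-solution for all features and labels in $\{0,1\}$ uses $\Omega(Kd/\log d)$ bits.*

Combining the three theorems with the cost of centralization gives the following.

**Corollary 1** *Let $K\ge2$, let each task have $n/K\ge2$ samples, and let $n\ge12$ and $d\ge n^3$, with $d$ sufficiently large. Over the instances satisfying Assumption 1 with $U=1/\epsilon=d^9$, the worst-case cost of (1) is $\widetilde\Theta(nd)$ bits for deterministic protocols. It is $\widetilde\Theta(Kd)$ bits for randomized protocols, with either zero error or bounded error.*

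## 8 Conclusion

When $d\ge n^3$, randomized screening solves the sparse MTL problem for the price of one round, up to logarithmic factors. At inverse polynomial accuracy, deterministic methods cannot improve on centralization in the worst case.

These are results for few samples. We have not shown that the term $n^3$ or the $\widetilde O(n)$ rounds are necessary, and Theorem 2 is proved only for $n=O(\sqrt d)$. We also make no claim about the master's running time.

## Appendix A: Sketches, tolerances and cuts

### A.1 Proof of Lemma 1

Hash the coordinates into $h\ge4S/\zeta^2$ buckets, using pairwise independent buckets and, independently, pairwise independent signs. Estimate $z_j$ by its sign times the signed sum in its bucket.

Each coordinate larger than $\zeta$ in magnitude collides with $j$ with probability $1/h$. Applying Chebyshev's inequality to the remaining coordinates, the error exceeds $\zeta$ with probability at most $h^{-1}\sum_l\min(1,z_l^2/\zeta^2)\le1/4$. Take the median of $O(L)$ independent repetitions and a union bound over $j$. □

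### A.2 Proof of Lemma 3

(a) The functions $\tau(r)$ and $r+\tau(r)$ are $1$-Lipschitz and at least $\tau(r)$. Their logarithms are therefore $1$-Lipschitz with respect to $\operatorname{dist}$. This gives the first two claims. The third follows from $r+r'\le2r+e\tau(r)\le e(r+\tau(r))$.

(b) Let $s=|r-r'|$ and $\tau=\tau(r)$. Then $|r^2-r'^2|\ge s(r+s)/2$. If $s>2\theta\tau$, this exceeds $2\theta^2\beta(r)$, a contradiction. Thus $s\le2\theta\tau\le\tau/2$. The tolerance between $r$ and $r'$ is then at least $\tau/2$, so $\varrho\le4\theta$.

(c) Write the two points as $\bar r\pm s$ and let $\tau=\tau(\bar r)$. If $s\le\tau/2$, the tolerance between them lies in $[\tau/2,3\tau/2]$. The left side is then at least $2s^2/(9\tau^2)$, while $\varrho\le4s/\tau$. The left side is nondecreasing in $s$, so it is at least $1/18$ when $s>\tau/2$. □

### A.3 Proof of Lemma 4

Consider one feature and drop the index $j$. If $\hat r>\lambda_1$, direct calculation gives

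$$\langle W,u(a)\rangle-\omega(W)-\frac\kappa2(r^2-\lambda_1\hat r)=\frac{\kappa\lambda_1(r-\hat r)^2}{2\hat r}\ge0 .$$

If $\hat r\le\lambda_1$, the left side is zero. Summing over the features proves the first claim.

For the second claim, suppose first that $\hat r>\lambda_1$. Lemma 3(a) gives $|r-\hat r|\le6\delta$, so

$$\omega^*(u(a))-\frac\kappa2(r^2-\lambda_1\hat r)\le\frac{(r-\lambda_1)^2}{2\lambda_2}-\frac\kappa2(r^2-\lambda_1\hat r)=\frac{\lambda_1(r-\hat r)^2}{2\lambda_2\hat r}\le18\mu .$$

If $\hat r\le\lambda_1$, then $r\le\lambda_1+2\delta$, because $\tau\le2\delta$ on $[\lambda_1,\infty)$. In this case $\omega^*(u(a))\le2\mu$. □

## Appendix B: Convergence analysis

### B.1 Proof of Lemma 5

The sets $Q_t$ are bounded, convex and nested. An open ellipsoid lies in $Q_t$ if and only if it lies in the closure of $Q_t$. By compactness, the minimum potential is attained whenever some ellipsoid fits.

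For $t<t'$, the ellipsoid $\big(\frac{c_t+c_{t'}}2,\frac{E_t+E_{t'}}2\big)$ lies in $Q_t$. Use the concavity of $\log\det$, the convexity of $\|u_j(\cdot)\|$, the monotonicity of $b$, and Lemma 3(c). They give

$$\Phi_t\le\frac{\Phi_t+\Phi_{t'}}2-\frac{V_R(c_t,c_{t'})}{72\,nL^3},$$

which is the second inequality.

For the first, take $t'=t+1$. Change coordinates so that $E_t=I$, and let the positive definite matrix $E$ describe the next ellipsoid. This shifts all potentials by the same constant. Put $\bar c=(c_t+c_{t+1})/2$ and $z=(c_t-c_{t+1})/2$. We claim that $Q_t$ contains an ellipsoid centered at $\bar c$ with determinant at least $\sqrt{\frac98\det E}$.

If $E$ has an eigenvalue at most $1/2$, the matrix $(I+E)/2$ works, by comparing arithmetic and geometric means eigenvalue by eigenvalue.

Otherwise, note that $c_t\notin Q_{t+1}$, so $\|E^{-1}z\|\ge1/2$ and $z^\top E^{-1}z\ge1/8$. Take any halfspace with normal $g$ that contains $Q_t$, and let $s,s'$ be its slacks at $c_t,c_{t+1}$. Then $s\ge\|g\|$ and $s'\ge\|Eg\|$. The slack at $\bar c$ satisfies

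$$\Big(\frac{s+s'}2\Big)^2=ss'+\langle g,z\rangle^2\ge g^\top(E+zz^\top)g .$$

Hence $(\bar c,(E+zz^\top)^{1/2})$ lies in $Q_t$. Since $\det(E+zz^\top)\ge\frac98\det E$, the claim follows.

By the convexity of $\Psi$, we get $\Phi_t\le\frac12(\Phi_t+\Phi_{t+1})-\frac12\log\frac98$. Finally, $\log\frac98>\frac19$, which bounds the number of queries. □

### B.2 Proof of Lemma 6

After allowing for rounding, Lemma 4 gives

$$0\le G(W^{(t)},\alpha)\le H(\alpha)-\ell_t(\alpha)\quad(\alpha\in\mathcal D),\qquad H(c_t)-\ell_t(c_t)\le20d\mu. \tag{5}$$

Let $F=\phi+\max_t\ell_t$ and $\nu=\min_t(\phi+\ell_t)(c_t)$. By (5),

$$\nu\ge D(c^+)-20d\mu\ge D(\alpha_\star)-20d\mu. \tag{6}$$

Fix $\alpha\in Q_0$ and put $\theta=e^{1-L}$. The ellipsoid $((1-\theta)\alpha+\theta c_0,\ \theta E_0)$ lies in $Q_0$. Since $0\le\Psi\le n^2L^3$ on $Q_0$, its potential is at most $\Phi_0+n(L-1)+n=\Phi_0+nL$.

By the stopping rule, this ellipsoid is not contained in the last set $Q_t$. So some point $(1-\theta)\alpha+\theta\alpha'$ with $\alpha'\in Q_0$ was cut off, and $F\ge\nu$ at that point. The function $F$ is convex and $|F|\le U^{O(1)}$ on $Q_0$. For $C_3$ large, it follows that

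$$F(\alpha)\ge\nu-d\mu\qquad\text{for all }\alpha\in Q_0. \tag{7}$$

Since $F(\alpha_\star)\le D(\alpha_\star)$, inequalities (6) and (7) give $D(c^+)\le D(\alpha_\star)+21d\mu$.

The set $Q_0$ is compact and convex, and $\phi$ is convex and lower semicontinuous. By the minimax theorem, the chosen $\gamma$ satisfies $\phi+\sum_t\gamma_t\ell_t\ge D(\alpha_\star)-21d\mu$ on $Q_0$. Evaluating at $\alpha_\star$, and using (5) and the convexity of $G(\cdot,\alpha_\star)$, we obtain

$$G\Big(\sum_t\gamma_tW^{(t)},\alpha_\star\Big)\le H(\alpha_\star)-\sum_t\gamma_t\ell_t(\alpha_\star)\le21d\mu=0.21\Delta .$$

Rounding $\gamma$ and $W^+$ keeps this below $\Delta/2$. □

## Appendix C: Analysis of randomized screening

### C.1 Proof of Lemma 7

Let $p=n^2/d$. The anchor is fixed before $R$ is drawn, so

$$\mathbb E\,\Psi(\alpha_\star)\le p(\Delta/\mu+2Ld)\le3Ln^2 .$$

By Markov's inequality, $\alpha_\star\in Q_0$ and $|R|\le L^2n^2$ except with probability $4/L^2$.

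*Movement of all features.* Fix two grid points, and let $v_j\in[0,1]$ be the movement of feature $j$ between them. Then $\mathbb E\exp(-v_j\mathbf 1[j\in R])\le\exp(-pv_j/2)$. By independence and Markov's inequality,

$$p\,V_{[d]}\le2V_R+2nL \tag{8}$$

fails with probability at most $e^{-nL}$. There are $U^{O(n)}\le e^{nL/2}$ pairs of possible query points. Except with probability $e^{-L/2}$, inequality (8) holds for all of them, including pairs that depend on $R$.

Rounding changes $V_R$ by at most $1$. Lemma 5 and $\Phi_t-\Phi_{t^-}>1/9$ now give

$$V_{[d]}(a_{t^-},a_t)\le\frac dn\big(72L^3(\Phi_t-\Phi_{t^-})+4L\big)\le S_t. \tag{9}$$

*Accuracy of the estimates.* Let $h(t)\le L$ be the number of ones in the binary expansion of $t$. We show by induction that, as long as the sketches succeed,

$$\operatorname{dist}(\hat r_j(t),\|u_j(a_t)\|)\le h(t)/L .$$

This is clear for $t=0$. For $t\ge1$, let $r=\|u_j(a_{t^-})\|$. The induction hypothesis and Lemma 3(a) give $\beta(r)/(2e^2)\le\beta_j\le e^2\beta(r)$. By Lemma 3(a) again and (9), we have $\sum_j\min(1,z_j^2)\le4e^8S_t$. The sketch is drawn after $z$ is determined, so Lemma 1 applies.

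A refreshed estimate is exact. If $j$ is not refreshed, then $|z_j|\le3\zeta$, and hence

$$|q_j(t)-q_j(t^-)|\le3e^2\zeta\beta(r)\le\beta(r)/(16L^2).$$

By Lemma 3(b), the norm has moved a distance of at most $1/L$. Since $h(t)=h(t^-)+1$, the induction closes.

The probability that some sketch fails is at most $10nLde^{-L}$. For $C_3$ large, all the failure probabilities sum to at most $5/L^2$.

*Cost.* A feature refreshed at a query $t\ge1$ has $|z_j|>\zeta$, so there are $O(S_t/\zeta^2)$ such features. That query therefore costs $\widetilde O(KS_t+n)$ bits.

The intervals $[t^-,t]$ of any one length have disjoint interiors, and there are at most $L$ lengths. The potential rises by at most $nL$ over the queries, so $\sum_tS_t\le100L^5d$. Query $0$ costs $\widetilde O(Kd+n)$ bits, the sample costs $\widetilde O(n^3)$, and sending $\gamma$ costs $\widetilde O(Kn)$. The total is $\widetilde O(Kd+n^3)$. □

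### C.2 Proof of Theorem 1

If $d\le n^2$, centralize the data. Otherwise run the phases, of which there are at most $L$. By Lemmas 6 and 7, all of them succeed with probability at least $1-5/L\ge1/2$.

The function $G(\cdot,\alpha_\star)$ is nonnegative and $\lambda_2$-strongly convex, and by (2) it vanishes at $W_\star$. After a successful last phase,

$$\|W^+-W_\star\|_F^2\le U^{-C_1}/\lambda_2,\qquad D(c^+)\le D(\alpha_\star)+U^{-C_1}.$$

Since $P$ is $U^{O(1)}$-Lipschitz within distance $1$ of $W_\star$, a large $C_1$ gives $P(W^+)+D(c^+)\le\epsilon/4$.

The workers now send $W^+$, its predictions, and all the vectors $u_j$ at the rounding of $c^+$. This takes $\widetilde O(Kd+n)$ bits and lets the master compute the gap to within $\epsilon/4$. It accepts if the computed gap is at most $\epsilon/2$. By weak duality, an accepted matrix is an $\epsilon$-solution whatever happened earlier.

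The protocol restarts if a phase fails, if it exceeds the bit budget of a successful attempt, or if the master rejects. The expected number of attempts is at most two, and each takes $O(nL^2)$ rounds. □

## Appendix D: Proofs of the lower bounds

### D.1 Proof of Lemma 8

Suppose a protocol uses at most $T\lfloor m/100\rfloor$ bits. We follow a path in its tree to a leaf whose answer is wrong.

**States.** Write $A_I$ for the columns of $A$ indexed by $I$. A *state* consists of a node, nonempty sets $\mathcal A,\mathcal B$ such that all pairs in $\mathcal A\times\mathcal B$ reach that node, a set $I\subseteq[T]$ of *live* columns, a number $M$, and a list of *recorded* vectors. We maintain three invariants.

- (I1) Every $A\in\mathcal A$ has a *partner* $B\in\mathcal B$ with $B_I=A_I$.
- (I2) At most $M$ members of $\mathcal A$ share any value of $A_I$.
- (I3) Each recorded vector is a row of $A-B$ for every $(A,B)\in\mathcal A\times\mathcal B$.

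By (I1) and (I3), recorded vectors vanish on $I$. Let $\Gamma=\sum_ggg^\top$, summed over the recorded vectors and restricted to the coordinates outside $I$. This matrix will always be positive definite, and the empty matrix has determinant $1$. Put $\|v\|_\Gamma^2=\sum_g\langle g,v\rangle^2$.

For $i\in I$, an *$i$-class* is a maximal subset of $\mathcal A$ on which $A_{I\setminus i}$ is constant. A state is *clean* if each $i\in I$ has a vector $\sigma^i\in\{0,\pm1\}^T$ such that the following hold.

- (C1) There are at most $2^{-m/2}|\mathcal A|/M$ $i$-classes.
- (C2) If $A,A'$ lie in one $i$-class, then every row $g$ of $A-A'$ satisfies $|\langle g-g_i\sigma^i,v\rangle|\le4T\|v\|_\Gamma$ for all $v$.

Initially $\mathcal A$ and $\mathcal B$ contain all matrices, $I=[T]$, $M=1$, and nothing is recorded. This state is clean with $\sigma^i=e_i$.

In a clean state, two members are *$i$-neighbors* if they lie in one $i$-class and differ in column $i$. By (I2) and (C1):

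(N) In any subset of $\mathcal A$, at most $2^{-m/2}|\mathcal A|$ members have no $i$-neighbor in that subset.

**Releasing a column.** For $i\in I$, an *$i$-witness* for $A$ is a triple $(B,j,j')$ with $B\in\mathcal B$, $B_{I\setminus i}=A_{I\setminus i}$, $(A-B)_{ji}\ne0$, and $j'\in[m]$. Let $\sigma$ be row $j$ of $A-B$, signed so that $\sigma_i=1$. Let $g$ be row $j'$. The vector $r=g-g_i\sigma$ vanishes on $I$. Call the witness *rich* if $r^\top\Gamma^{-1}r\ge4T^2$. If it is not rich, the Cauchy–Schwarz inequality gives

$$|\langle g-g_i\sigma,v\rangle|\le2T\|v\|_\Gamma\qquad\text{for all }v. \tag{10}$$

Suppose each member of a subset of $\mathcal A$ has a chosen $i$-witness. To *release* $i$, group these members according to $j$, $j'$, and those two rows of both $A$ and $B$. There are at most $m^22^{4T}$ groups. Replace $\mathcal A$ by the largest group and $\mathcal B$ by the matrices in its witnesses. Record the two rows of $A-B$, and remove $i$ from $I$.

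This preserves (I1) and (I3). The change of variable $v_i\mapsto\langle\sigma,v\rangle$ has determinant $1$, so the new matrix $\Gamma'$ satisfies

$$\det\Gamma'=\det\Gamma\cdot\big(1+g_i^2+r^\top\Gamma^{-1}r\big). \tag{11}$$

**One stage.** A stage starts from a clean state, and "neighbor" refers to that state throughout the stage. It has three steps.

*Step 1.* Follow the protocol for $\lfloor m/100\rfloor$ bits, or until a leaf. For each bit, assign a partner to every $A$, choose the bit sent by at least half of these pairs, and keep those pairs. Each bit at most halves $|\mathcal A|$.

*Step 2.* Call $A$ *$i$-light* if its current $i$-class has at most $2^{2m/3}M$ members. Apply the following rules for as long as either applies to some $i\in I$.

- If at least a $1/(4T)$ fraction of $\mathcal A$ has rich $i$-witnesses, release $i$ using them. Multiply $M$ by $2^m$.
- If at least a $1/(4T)$ fraction of $\mathcal A$ is $i$-light, take the $i$-light members that have an $i$-neighbor in $\mathcal A$. The neighbor's current partner provides an $i$-witness with $j'=j$. Release $i$ using these witnesses. Multiply $M$ by $2^{2m/3}$.

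Both rules preserve (I2). For $C$ large,

$$(8Tm^22^{4T})^T\cdot4\cdot3^{T^2}\le2^{m/100}. \tag{12}$$

We claim that each release shrinks $\mathcal A$ by a factor of at most $8Tm^22^{4T}$. This is immediate for the first rule. For the second, induction and (12) show that at least a $2^{-m/50}$ fraction of the stage's initial set remains. By (N), at least half of the light members then have a neighbor, which proves the claim.

*Step 3.* Delete every member that is $i$-light or has a rich $i$-witness for some $i\in I$. At least half of $\mathcal A$ remains.

For each $i\in I$ and each surviving $i$-class, fix one $B\in\mathcal B$ that agrees with the class on $I\setminus i$. Delete the members of the class that also agree with $B$ in column $i$. There are at most $M$ of them, and the class had more than $2^{2m/3}M$ members at the start of this step. So at least a quarter of $\mathcal A$ remains overall.

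For each remaining $A$ and each $i\in I$, choose a row of $A-B$ with a nonzero $i$th entry, signed so that this entry is $1$. Keep the members with the most frequent tuple of choices, and call this tuple $(\sigma^i)_{i\in I}$. The whole step shrinks $\mathcal A$ by a factor of at most $4\cdot3^{T^2}$.

The new state is clean. Since the surviving classes were not light, their number is at most $2^{-2m/3}\cdot4\cdot3^{T^2}|\mathcal A|/M$, which gives (C1). Two members of one class use the same $B$ and the same $\sigma^i$. Applying (10) to both and subtracting gives (C2).

By (12), a stage shrinks $\mathcal A$ by a factor of at most $2^{m/50}$.

**Few columns are released.** Run $T$ stages, and let $t$ be the number of releases. The diagonal entries of $\Gamma$ are at most $2T$, so Hadamard's inequality gives $\det\Gamma\le(2T)^t$. By (11), no release decreases the determinant, and the first rule multiplies it by at least $(2T)^2$. Hence at least $t/2$ releases use the second rule. By (I2),

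$$2^{mT-mT/50}\le|\mathcal A|\le M\,2^{m(T-t)}\le2^{mT-mt/6}.$$

Thus $t\le T/8$, and at least two columns stay live. By (I1), the final node is reached by an input satisfying the promise, so it is a leaf.

**The vectors $\sigma^i$ change slowly.** Set $\sigma^i=0$ once $i$ has been released. From now on $\|\cdot\|_\Gamma$ is the final seminorm, which dominates all earlier ones.

Consider a stage at whose start $i$ is live. By (N), the set at its end contains two $i$-neighbors. After ordering them suitably, their difference has a row $g$ with $g_i=1$. Property (C2) at the start of the stage gives

$$|\langle g-\sigma^i_{\rm old},v\rangle|\le4T\|v\|_\Gamma .$$

The same bound holds with $\sigma^i_{\rm new}$. If $i$ is still live, this is (C2) at the end of the stage. If $i$ was released, the two neighbors agree on all live columns. Then (C2) for any live $i'$ applies with $g_{i'}=0$ and bounds $|\langle g,v\rangle|$.

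Summing over the stages, and recalling that initially $\sigma^i=e_i$, we obtain

$$|v_i-\langle\sigma^i,v\rangle|\le8T^2\|v\|_\Gamma\qquad\text{for all }i\text{ and }v. \tag{13}$$

**The leaf is wrong.** Let $v$ be its output, scaled so that $\|v\|_\infty=1$, and choose $i$ with $|v_i|=1$. By (4), (I1) and (I3),

$$\|v\|_\Gamma\le\frac{\sqrt{2T}}{40T^3}\le\frac1{40T^2}.$$

Then (13) gives $|\langle\sigma^i,v\rangle|\ge4/5$, so $i$ is live.

By (N), the final state contains $i$-neighbors $A,A'$. By (C2), some row $g$ of $A-A'$ has $|\langle g,v\rangle|\ge4/5-1/20$. A partner $B$ of $A$ agrees with both matrices on the nonempty set $I\setminus i$. Both $(A,B)$ and $(A',B)$ therefore satisfy the promise, and (4) gives $|\langle g,v\rangle|\le1/(20T^3)$. This is a contradiction. □

### D.2 Proof of Theorem 2

Let $T=\lfloor K/2\rfloor(n/K-1)$ and $m=\lfloor d/2\rfloor-T$. Then $n/6\le T\le n/2$. For small $c$ we have $m\ge d/3\ge CT^2$, so Lemma 8 applies.

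**Construction.** Alice simulates the master and the first $\lfloor K/2\rfloor$ workers, and Bob simulates the rest. Each task has one *base* sample with label $2$. Alice and Bob each have $T$ further *regular* samples. Alice's have label $\eta$, the largest power of two not exceeding $10^{-4}T^{-6}$. Bob's have label $0$. Any leftover samples have zero features and label $0$.

For each row $g$ of

$$\begin{pmatrix}A&-B\\ I_T&-I_T\end{pmatrix},$$

create two features. Both equal $1$ on every base sample. On the $2T$ regular samples, one equals $g$ and the other equals $-g$. Pad with a zero feature if needed. Each party can construct its own data.

**The dual optimum.** First let $\lambda_2=0$. The dual minimizes $\frac12\|\alpha-y\|^2$ subject to $\|u_j(\alpha)\|^2\le K$ for all $j$. Leftover coordinates vanish at the optimum. Write $a\in\mathbb R^K$ for the base coordinates of $\alpha$ and $z\in\mathbb R^{2T}$ for the regular ones. Define $v,v'\in\mathbb R^T$ by $(v,v')_i=a_{k(i)}z_i$, and put

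$$\chi=\max\big(\|Av-Bv'\|_\infty,\ \|v-v'\|_\infty\big).$$

For a row $g$, let $s_k=\sum_{i:k(i)=k}g_iz_i$. Its two constraints together read

$$\|a\|^2+\|s\|^2+2|\langle a,s\rangle|\le K. \tag{14}$$

Since $\langle a,s\rangle=\langle g,(v,v')\rangle$, every feasible point has $K-\|a\|^2\ge2\chi$. Up to an additive constant, the objective is

$$J=\|a-\mathbf 1\|^2+\frac{K-\|a\|^2}2+\frac{\|z\|^2}2-\eta\sum_{i\le T}z_i .$$

Let column $i$ of $A-B$ be zero, and put $\theta=\eta/8$. The point $z=\theta(e_i,e_i)$, $a=\sqrt{1-2\theta^2/K}\,\mathbf 1$ satisfies (14). It has $J\le4\theta^2-\eta\theta=-\eta^2/16$.

The first three terms of $J$ are nonnegative, and the last two sum to at least $-T\eta^2/2$. At the optimum, therefore,

$$\sum_{i\le T}z_i\ge\frac\eta{16},\qquad \|a-\mathbf 1\|^2+\chi\le\frac{T\eta^2}2,\qquad \|z\|\le2\eta\sqrt T .$$

In particular $1/2\le a_k\le3/2$ for all $k$, and

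$$\|v\|_\infty\ge\frac{\eta}{32T},\qquad \|(A-B)v\|_\infty\le(T+1)\chi\le T^2\eta^2. \tag{15}$$

**Recovering $v$.** We have $\|W_\star\|_F\le P(0)/\lambda_1\le3\sqrt K$. A ridge weight $\lambda_2\le\epsilon/n$ thus raises the minimum by at most $3\epsilon$. So the protocol's output is a $4\epsilon$-solution for $\lambda_2=0$.

For the squared loss, the first sum in (2) is half the squared distance between $\alpha$ and the vector of residuals. The residuals of the output are therefore within $\sqrt{8\epsilon}$ of $\alpha_\star$.

For small $c$, Alice can compute from her residuals a vector $\hat v$ with $\|\hat v-v\|_\infty\le\eta^2$, and she can announce it in $O(T\log T)$ bits. By (15),

$$\frac{\|(A-B)\hat v\|_\infty}{\|\hat v\|_\infty}\le\frac{2T^2\eta^2}{\eta/(64T)}=128T^3\eta\le\frac1{40T^3}.$$

By Lemma 8, the simulated protocol uses at least $T\lfloor m/100\rfloor-O(T\log T)\ge cnd$ bits. □

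### D.3 Proof of Theorem 3

Given sets $S_1,\dots,S_K\subseteq[d]$, give task $k$ one sample with label $1$ whose feature vector is the indicator of $S_k$. All other samples have zero features and labels. The dual optimum is the projection of $\mathbf 1\in\mathbb R^K$ onto

$$\Big\{\alpha:\sum_{k:j\in S_k}\alpha_k^2\le K-1\ \text{ for all }j\Big\}.$$

If the sets have no common element, then $\alpha_\star=\mathbf 1$. Otherwise $\|\alpha_\star\|^2\le K-1$, so some coordinate is at most $1-1/(2K)$.

By (2), the residuals of an $\epsilon$-solution are within $\sqrt{2\epsilon}\le1/(5K)$ of $\alpha_\star$. Each worker reports, in one bit, whether its residual is below $1-1/(4K)$. These $K$ bits decide whether the sets have a common element, and Lemma 2 gives the bound. □
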